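# The Worst-Case Bandwidth Cost of Contiguous Resource Allocation for URLLC Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss model of Anand and de Veciana for Ultra Reliable Low Latency Communication (URLLC) admits a transmission whenever the active bandwidths sum to at most $W$. We ask how much extra bandwidth is needed to give every admitted transmission a contiguous band. For $C$ transmission types with fixed bandwidths $h_c$ and fixed durations, we determine this overhead up to a factor depending only on $C$ and an additive term of order $\max_c h_c$. The main results are: 1) unless all durations are equal, the optimal online overhead is given by a simultaneous approximation problem for the $h_c$, and equals $W^{(C-1)/(2C-1)+o(1)}$ for almost all bandwidth vectors; 2) under a non-resonance condition on the durations, the same lower bound holds when all arrivals are known in advance; and 3) if the overhead is added to the square-root staffing rule and the longest allowed durations differ, then stretching each transmission to its limit is suboptimal at high load for almost all parameters, and the best design halves the exponent of the excess bandwidth. The lower bounds are worst-case over admitted arrival sequences. They do not bound the loss probability of Poisson traffic.

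## I. Introduction

URLLC asks a base station to deliver short packets within a deadline $d$ of about a millisecond, with a failure probability $\delta$ of $10^{-5}$ or less. Anand and de Veciana [1] dimension an OFDMA downlink for such traffic by treating it as a loss system. A transmission of type $c$ uses bandwidth $h_c$ for time $s_c$. It starts on arrival if

$$h_c+\sum_{c'}h_{c'}N_{c'}(t)\le W, \tag{1}$$

where $N_{c'}(t)$ counts the active transmissions of type $c'$. Otherwise it is dropped. For this model they give a square-root staffing formula for $W$. They also recommend 'wide' transmissions, which are stretched in time as far as the deadline allows.

Rule (1) checks that enough bandwidth is free, but not that it is in one piece. An admitted transmission therefore need not be a rectangle in the time-frequency plane. Rectangles are attractive because a start and a length suffice to signal the band, as in type 1 resource allocation in 5G NR [3].

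This paper determines at what cost the results of [1] can be strengthened so that every admitted transmission is a rectangle. The cost is negligible when all durations agree. However, the optimized Hybrid Automatic Repeat Request (HARQ) designs of [1] use durations $d/m_c-f_c$, where both the number of attempts $m_c$ and the feedback delay $f_c$ depend on the class. We show that any difference between durations, however small, typically makes the worst-case cost grow as a power of $W$.

### A. Related Work

Loss models for URLLC were proposed in [2], and were extended in [1] to several classes and to re-transmissions. These models do not track the positions of transmissions in the band.

Choosing positions is the dynamic storage allocation problem. When departures are arbitrary and unannounced, Robson [4] showed that sizes 1 and 2 already require about $3W/2$. Tight competitive ratios for that setting, with and without splitting of requests, are given in [5]. For Poisson arrivals and exponential lifetimes, Coffman and Leighton [6] achieve mean wasted space $O(\sqrt n\log^{3/4}n)$, where $n$ is the mean number of items. Ernst, Stolyar and Wang [7] prove that first-fit is asymptotically optimal for a class of discrete size distributions. The model of [1] differs from these because the type of a transmission fixes its lifetime.

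The closest work is that of Buchsbaum et al. [8] on the offline problem. They bound the overhead by $O((h_{\max}/W)^{1/7}W)$ and give instances that need $\Omega((h_{\max}/W)^{1/2+\epsilon}W)$. Those bounds concern the worst choice of shapes. Ours hold for each given finite set of shapes, and they match in order.

Our schedulers use standard devices, namely the circular buffer and pages dedicated to one size [9]. Balancing the page size against the waste per page is familiar from resizable arrays [10]. An offline lower bound with two item sizes appears in [11], for the different objective of reallocation cost. The new part of this paper is the converse, which shows that tuned pages are order-optimal.

### B. Our Contributions

Throughout, there are finitely many types, and transmissions start on arrival and cannot be moved.

1. *Optimal overhead:* We define an explicit function $\Phi(W)$ of the bandwidths. If the durations are not all equal, the worst-case online overhead lies between $\Phi(W)/(1000C)^2-6h_{\max}$ and $2C\Phi(W)$.
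2. *Scaling:* For fixed bandwidths, $\Phi(W)=o(\sqrt W)$, so contiguity does not change the square-root term in [1]. For almost all bandwidths the exponent of $\Phi$ is $1/3,\ 2/5,\ 3/7,\dots$ for $C=2,3,4,\dots$.
3. *Knowledge of the future:* For non-resonant durations, the lower bound also holds for offline schedulers.
4. *Choice of shapes:* Suppose the longest allowed durations differ and the corresponding bandwidths are not all rational multiples of one another. We find the order of the least excess over the staffing rule, optimized over all shapes. For almost all parameters the widest shapes do not attain it.

### C. Organization

Sec. II gives the model, the schedulers and the scaling of their overhead. Sec. III gives the lower bound. Sec. IV optimizes the shapes, and Sec. V concludes. Proofs are in the Appendix.

## II. Performance Analysis: Contiguous Transmissions

### A. System Model

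There are $C\ge2$ types. Type $c$ has bandwidth $h_c>0$ and duration $s_c>0$, and $h_{\max}:=\max_c h_c$. A type is a user class in the one-shot model of [1]. With HARQ, it is a class together with an attempt number.

A *request* of type $c$ arriving at time $t$ is active on $[t,t+s_c)$. A *trace* is a finite collection of requests. It is *$W$-feasible* if the active bandwidths always sum to at most $W$. These are exactly the traces that (1) admits in full.

**Assumption 1 (Immediate contiguous scheduling).** A request of type $c$ holds one fixed interval $[x,x+h_c)$ throughout its active period. Requests that are active together hold disjoint intervals.

Such an assignment is a *placement*. An *online* scheduler chooses each interval on arrival, without knowing later requests.

**Definition 1.** The *online overhead* $\Delta_{\rm on}(W)$ is the infimum of the $\Delta\ge0$ for which one online scheduler places every $W$-feasible trace in $[0,W+\Delta)$. The *offline overhead* $\Delta_{\rm off}(W)$ is the infimum of the $\Delta\ge0$ for which every $W$-feasible trace has a placement in that band.

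Clearly $\Delta_{\rm off}\le\Delta_{\rm on}$.

### B. Sufficient System Bandwidth

Filling an interval of length $\ell$ with type $c$ requests leaves $\ell\bmod h_c:=\ell-h_c\lfloor\ell/h_c\rfloor$ unused. Define

$$g(\ell):=\max_c\,(\ell\bmod h_c),\qquad \Phi(W):=\inf_{\ell\ge h_{\max}}\Big(\ell+W\,\frac{g(\ell)}{\ell}\Big). \tag{2}$$

For $\ell\ge h_{\max}$ we have $g(\ell)\le\ell/2$, so $\Phi(W)\le h_{\max}+W/2$. Also $\Phi(W)\le\Phi(kW)\le k\Phi(W)$ for $k\ge1$. The following result is proved in Appendix A.

**Theorem 1.** *For all bandwidths and durations:*

1. *$\Delta_{\rm on}(W)\le2C\,\Phi(W)$.*
2. *If all durations are equal, then $\Delta_{\rm on}(W)\le h_{\max}$.*
3. *If Assumption 1 is relaxed to allow two intervals per request, an online overhead of $2Dh_{\max}$ suffices, where $D$ is the number of distinct durations.*

*Remarks:* The base station can admit by (1) and then run one of these schedulers in the larger band. Every sample path of admissions and re-transmissions is then the same as in [1], and so is every blocking probability.

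The scheduler in part 1 cuts the band into pages of length $\ell$. The first term in (2) pays for partly used pages, and the second for the remainders of full pages.

### C. Overhead Scaling

Let $\|\cdot\|$ denote distance to the nearest integer, and put

$$\psi(q):=\max_c\|q\,h_{\max}/h_c\|,\qquad \gamma:=\frac{C-1}{2C-1}.$$

The bandwidths are *commensurate* if all their ratios are rational. They are *badly approximable* if $q^{1/(C-1)}\psi(q)$ is bounded away from zero over integers $q\ge1$. An example of the latter is $\mathbf h=(1,\sqrt2)$. The next result is proved in Appendix B.

**Proposition 1.** *Fix $\mathbf h=(h_1,\dots,h_C)$ and let $W\to\infty$.*

1. *$\Phi$ is bounded if and only if the bandwidths are commensurate.*
2. *$\Phi(W)=o(\sqrt W)$.*
3. *$\Phi(W)=W^{\gamma+o(1)}$ for Lebesgue almost every $\mathbf h$, and $\Phi(W)=\Theta(W^\gamma)$ for badly approximable $\mathbf h$.*

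*Remarks:* Bandwidths measured in whole resource blocks are commensurate, and $\Phi$ is then at most their least common multiple. This can still be large. Take $\mathbf h=(q,q+1)$ and $W=q^3$. If $q+1\le\ell\le q^2/2$ and $a=\lfloor\ell/(q+1)\rfloor$, then $a(q+1)$ is at distance $a$ from the multiples of $q$. Hence $g(\ell)\ge a\ge\ell/(2q+2)$. It follows that $\Phi(W)\ge q^2/4$, which is of order $\sqrt{h_{\max}W}$.

## III. Performance Limits of Arbitrary Schedulers

A scheduler need not use pages. It can exploit the known departure times, and an offline scheduler can also exploit future arrivals. For the offline case we need the following condition.

**Assumption 2 (Non-resonant durations).** The types can be labeled so that $s_1<s_2$ and $s_2-s_1\ne\sum_{c\in S}s_c$ for every $S\subseteq\{3,\dots,C\}$.

This holds for almost all duration vectors, and for any two types with different durations. It also holds for the one-shot design $s_c=d-f_c$ of [1] whenever the $f_c$ are below $d/2$ and not all equal.

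### A. Necessary System Bandwidth

We allow the scheduler to *discard* requests, that is, never to place them. The discarded fraction of a trace is the sum of the bandwidths of the discarded requests divided by that of all requests. Our main result is proved in Appendix C.

**Theorem 2.** *Let $u:=\Phi(W)/(1000C)^2$, and let the band be $[0,W+\Delta)$ with $0\le\Delta\le u-6h_{\max}$. Under Assumption 1:*

1. *If the durations are not all equal, then for every online scheduler, even a randomized one, there is a $W$-feasible trace whose expected discarded fraction exceeds $u/(2CW)$.*
2. *Under Assumption 2, there is a single $W$-feasible trace whose discarded fraction exceeds $u/(2CW)$ in every placement.*

Theorems 1 and 2 together give the following.

**Corollary 1.** *If the durations are not all equal, then for every $W$,*

$$\frac{\Phi(W)}{(1000C)^2}-6h_{\max}\ \le\ \Delta_{\rm on}(W)\ \le\ 2C\,\Phi(W). \tag{3}$$

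*Under Assumption 2 the same bounds hold for $\Delta_{\rm off}(W)$.*

*Remarks:* The bounds in (3) do not depend on how much the durations differ. The online overhead is bounded in $W$ exactly when the durations are equal or the bandwidths are commensurate. We have not optimized the constant in the lower bound. It identifies the order of growth, but is too small for numerical dimensioning.

The proof keeps the system nearly full and replaces its contents in small batches of random type. The scheduler must put most of each batch where its predecessor was. Short and long transmissions thus become interleaved at a scale below $\Phi(W)$. The gaps between transmissions that stay are then refilled with every type, and a gap of length $\ell$ wastes $g(\ell)$ for one of them.

An offline scheduler could arrange its batches to suit any one random pattern. A counting argument shows that it cannot do so for many patterns in succession.

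### B. Effect on Poisson Traffic

The next consequence is proved in Appendix D.

**Corollary 2.** *Let the types arrive as independent Poisson processes with positive rates, and let them be admitted by (1). Under Assumption 2, and with $\Delta$ as in Theorem 2, the admitted requests over an infinite horizon almost surely have no placement in $[0,W+\Delta)$.*

*Remarks:* Thus (3) also gives the cost of realizing the Poisson system of [1] exactly with rectangles. The obstructing traces may be very rare. We do not claim that this overhead is needed if a small additional loss probability is tolerated under Poisson traffic.

## IV. Required Bandwidth Minimization

We now let the designer choose the shapes. As in [1], type $c$ needs $r_c=\kappa h_cs_c$ channel uses, where $\kappa$ is a system constant. Its arrival rate is $\lambda a_c$ with $a_c>0$. Its duration may not exceed $\bar s_c$, for example $d-f_c$. A design is therefore a vector $\mathbf h\ge\bar{\mathbf h}$, where $\bar h_c:=r_c/(\kappa\bar s_c)$ describes the widest design.

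Put $w_c:=a_cr_c/\kappa$. Fix $\delta<1/2$ and let $\beta:=Q^{-1}(\delta)$, where $Q$ is the Gaussian tail function. The staffing rule of [1] is

$$W(\mathbf h)=\lambda\sum_cw_c+\beta\sqrt{\lambda\sum_cw_ch_c}, \tag{4}$$

and it is minimized by $\bar{\mathbf h}$. We keep (4) as the admission threshold and add the overhead of the chosen shapes. The excess over the optimum of (4) is

$$\Gamma(\mathbf h):=W(\mathbf h)+\Delta^{\mathbf h}_{\rm on}\big(W(\mathbf h)\big)-W(\bar{\mathbf h}).$$

Write $\bar g$ and $\bar\Phi$ for the functions (2) of $\bar{\mathbf h}$. The following is proved in Appendix E.

**Theorem 3.** *Suppose the $\bar s_c$ are not all equal and the $\bar h_c$ are not commensurate. As $\lambda\to\infty$ with the other parameters fixed,*

$$\Gamma(\bar{\mathbf h})=\Theta\big(\bar\Phi(\lambda)\big),\qquad \inf_{\mathbf h\ge\bar{\mathbf h}}\Gamma(\mathbf h)=\Theta\big(\bar\Phi(\sqrt\lambda)\big).$$

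*For almost every $\bar{\mathbf h}$ these are $\lambda^{\gamma+o(1)}$ and $\lambda^{\gamma/2+o(1)}$, respectively.*

*Remarks:* An order-optimal design makes each transmission slightly taller and shorter, until its bandwidth divides a common page length. Areas are unchanged, so the rounding affects only the square-root term of (4). For two generic types, the exponent of the excess falls from $1/3$ to $1/6$, and no choice of shapes lowers it further.

## V. Conclusions

For finitely many fixed shapes, the guarantees of the sum rule extend to contiguous transmissions at a cost of $o(\sqrt W)$. When durations differ, the worst-case cost has order $\Phi(W)$, up to an additive multiple of $h_{\max}$. For non-resonant durations, foreknowledge of the traffic does not change this order. A common duration, commensurate bandwidths, or one split per transmission each make the cost bounded in $W$.

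Two questions remain open: the offline overhead for resonant durations, and the overhead needed only to match a given Poisson loss probability.

## Appendix

### A. Proof of Theorem 1

Requests of equal duration leave in the order in which they arrive.

*Part 1.* Fix $\ell\ge h_{\max}$ and use pages of length $\ell$. A page assigned to type $c$ has $\lfloor\ell/h_c\rfloor$ slots, each used at most once during the assignment. A request takes the next unused slot of the page last opened for its type, if that page is still assigned and has one. Otherwise it opens a free page. A page is freed when it has no active request.

Among the pages assigned to a type, all but the oldest and the newest have an active request in every slot. Each such full page carries a load of at least $\ell-g(\ell)\ge\ell/2$. At most $W/(\ell-g(\ell))+2C$ pages are therefore needed at any time. Their total length is at most $W+2Wg(\ell)/\ell+2C\ell$. Take the infimum over $\ell$.

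*Part 2.* Let $W'=W+h_{\max}$. Place each request directly above its predecessor if it fits in $[0,W')$. Otherwise start a new lap at $0$, which skips less than $h_{\max}$. Unroll the laps onto a half-line.

The active requests are consecutive. They cannot meet three laps, because the requests of a complete lap together with the next request have bandwidth exceeding $W'$. They therefore span at most $W+h_{\max}=W'$, and are disjoint modulo $W'$.

*Part 3.* Proceed as in part 1 with $\ell=h_{\max}$, but assign pages to durations and fill them without gaps. A request that does not fit continues on a fresh page. At most $W/h_{\max}+2D$ pages are needed. ∎

### B. Proof of Proposition 1

Let $h_{\min}=\min_ch_c$. For $\ell\ge h_{\max}$, the interval $[\ell-g(\ell),\ell]$ contains $\lfloor\ell/h_c\rfloor h_c$ for every $c$. Conversely, every $h_c$ has a multiple within $h_{\max}\psi(q)$ of $qh_{\max}$. Hence

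$$g(\ell)\ge h_{\min}\,\psi(\lfloor\ell/h_{\max}\rfloor),\qquad \Phi(W)\le(q+1)h_{\max}+\frac{2W\psi(q)}{q}, \tag{5}$$

where the second bound uses $\ell=(q+\psi(q))h_{\max}$.

*Part 1.* If $\psi(q)=0$ for some $q\ge1$, then $\Phi$ is bounded. If $\Phi$ is bounded, then $g$ takes arbitrarily small values on a bounded subset of $[h_{\max},\infty)$. By (5), some $q\ge1$ then has $\psi(q)=0$.

*Part 2.* Fix $\epsilon>0$. The points $(qh_{\max}/h_c)_c$ modulo 1, for $q\ge1$, contain a finite $\epsilon$-net of themselves, with indices at most some $K$. So for every integer $m>K$, some $q\in[m-K,m-1]$ has $\psi(q)\le\epsilon$. Taking $m=\lceil\sqrt{\epsilon W/h_{\max}}\rceil$ in (5) gives $\limsup\Phi(W)/\sqrt W\le3\sqrt{\epsilon h_{\max}}$.

*Part 3.* Let $n=C-1$, and suppose that $\psi(q)\ge aq^{-\tau}$ for all $q\ge1$, with $a,\tau>0$. The first bound in (5) gives $\Phi(W)=\Omega(W^{1/(2+\tau)})$.

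Dirichlet's theorem [12] states that for every integer $k\ge1$ there is an integer $1\le q\le k^n$ with $\psi(q)\le1/k$. This $q$ is at least $(ak)^{1/\tau}$. Thus $\Phi(W)=O(k^n+Wk^{-1-1/\tau})$, and optimizing $k$ gives $\Phi(W)=O(W^{n/(n+1+1/\tau)})$.

Both exponents equal $\gamma$ at $\tau=1/n$, which is the badly approximable case. For $\tau>1/n$ the series $\sum_q(2q^{-\tau})^n$ converges. By the Borel–Cantelli lemma, the hypothesis then holds with some $a>0$ for almost every $\mathbf h$. Let $\tau$ decrease to $1/n$. ∎

### C. Proof of Theorem 2

Write $\Phi=\Phi(W)$ and $W'=W+\Delta$, and let $|\cdot|$ denote the length of a set. The hypothesis gives $h_{\max}\le u/6$. Together with $\Phi\le h_{\max}+W/2$, this implies $\Phi\le W-2h_{\max}$. We can therefore choose an integer $M$ such that

$$b:=\frac{W-2h_{\max}}{M}\in\Big[\frac{\Phi}{10^4},\frac{2\Phi}{10^4}\Big].$$

We can also divide $[0,W')$ into equal *cells* of length $\omega\in[\Phi/200,\Phi/100]$.

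Throughout, $(x,x')$ is a random pair of frequencies, independent of everything else. It is obtained by choosing a uniform cell and then two independent uniform points in it. Each of $x$ and $x'$ is uniform on the band.

#### 1) Interleaving wastes bandwidth

**Lemma 1.** *Partition the band into sets $\mathcal A,\mathcal B,\mathcal F$, each a finite union of intervals. Suppose that for every $c$, the set $\mathcal A$ is covered by disjoint intervals of length $h_c$ that lie in the band and avoid $\mathcal B$. Call $x,x'$ separated unless both are in $\mathcal A$ or both are in $\mathcal B$. Then*

$$P(x,x'\text{ are separated})\le\frac{8\omega+6|\mathcal F|}{\Phi}.$$

*Proof.* Let $J$ be a connected component of the complement of $\mathcal B$ in the band. A covering interval that meets $J$ lies in $J$. The cover for type $c$ therefore misses at least $|J|\bmod h_c$ of $J$, and the missed part is in $\mathcal F$. Hence $|J\cap\mathcal F|\ge g(|J|)$.

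For $0<\ell\le\Phi/2$ we have $g(\ell)\ge\ell\Phi/(2W)$. This follows from (2) if $\ell\ge h_{\max}$, and from $g(\ell)=\ell$ otherwise. So the components of length at most $\Phi/2$ have total length at most $2W|\mathcal F|/\Phi$. They contain $x$ with probability at most $2|\mathcal F|/\Phi$.

There are at most $2W'/\Phi$ longer components. If $x$ is in one of them and $x'\in\mathcal B$, then the chosen cell meets that component without lying inside it. There are at most two such cells per component, each of probability $\omega/W'$.

Thus $P(x\in\mathcal A,\ x'\in\mathcal B)\le(2|\mathcal F|+4\omega)/\Phi$. Double this, and add $2|\mathcal F|/W'\le2|\mathcal F|/\Phi$ for the event that one of the points is in $\mathcal F$. ∎

In particular, if $|\mathcal F|\le4Cu$ on average, then the separation probability is below $0.09$ on average.

#### 2) Lanes

A *batch* is a set of requests of one type that arrive together. Our traces consist of $M$ *lanes*, each a sequence of batches that do not overlap in time. Lanes only describe the trace and place no constraint on the scheduler. A *step* is an instant at which one lane's batch ends and its next batch arrives.

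The lanes will be divided into groups, each ordered by lane index. A type $c$ batch of the $i$th lane of a group has

$$\lfloor ib/h_c\rfloor-\lfloor(i-1)b/h_c\rfloor$$

requests. By telescoping, the type $c$ batches of the first $k$ lanes of a group have total bandwidth in $(kb-h_{\max},kb]$. Those of the last $k$ lanes have total bandwidth within $h_{\max}$ of $kb$.

In both constructions below, the current batches always form at most two initial and two final segments of groups, each segment of a single type. This gives two properties.

- **(P1)** The trace is $W$-feasible. Whenever all lanes have a current batch, the requested load exceeds $W-6h_{\max}$. The idle part of the band then has length at most $u$ plus the bandwidth discarded from the current batches.
- **(P2)** A batch has bandwidth below $b+h_{\max}$. So at any given time, $x$ and $x'$ are held by the same lane with probability at most $(b+h_{\max})/\omega<0.041$.

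#### 3) Online schedulers

Label the types so that $s_1<s_2$, and take $\epsilon>0$ with $M\epsilon<\min(s_1,s_2-s_1)$. Consider the following traces.

- Initially all lanes form one group. Lane $j$ receives a type 1 batch at time $j\epsilon-s_1$.
- Independent fair coins split the lanes into groups $\mathsf A$ and $\mathsf B$. At time $j\epsilon$, lane $j$ steps to a type 1 batch if it is in $\mathsf A$, and to a type 2 batch otherwise.
- At time $s_2$ the batches of $\mathsf A$ have ended and those of $\mathsf B$ are still active. Every lane of $\mathsf A$ now receives a type $c$ batch. The choice of $c$ gives $C$ continuations.

The bandwidths in each trace sum to at most $3W\le2CW$. So it suffices to refute the supposition that the expected discarded bandwidth is at most $u$ on every one of these traces. Under that supposition, the expected idle length in (P1) is at most $2u$.

Run all $C$ continuations with the same coins and the same randomness of the scheduler. Let $\mathcal B$ be the set held by the type 2 batches of group $\mathsf B$. Since the scheduler is online, $\mathcal B$ does not depend on $c$. Let $\mathcal F$ be the set of frequencies that are idle at time $s_2$ in at least one continuation, and let $\mathcal A$ be the rest. Lemma 1 applies and $E|\mathcal F|\le2Cu$. The separation probability is therefore below $0.09$.

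On the other hand, at time $0$ the points $x,x'$ are held by two distinct lanes with probability at least $1-4u/W'-0.041>0.95$. These lanes are independent of the coins. So with probability at least $0.475$ they exist and fall into different groups.

A frequency that is not idle after any of the $M$ steps stays with its lane. The probability that $x$ is idle after some step is at most $2Mu/W'\le2u/b\le0.005$, and likewise for $x'$. Hence exactly one of $x,x'$ lies in $\mathcal B$ with probability at least $0.465$. This contradiction proves part 1.

#### 4) Offline schedulers: the family of traces

Label the types as in Assumption 2, and define two orders of the types:

$$\mathsf A=(1,3,4,\dots,C,2),\qquad \mathsf B=(2,3,4,\dots,C,1).$$

Both have total duration $\sigma=\sum_cs_c$. Let $T=\lceil200\ln(M+1)\rceil$.

In *epoch* $e=0,1,\dots,T$, lane $j$ starts at time $e\sigma+j\epsilon$ and runs $C$ back-to-back batches in an order $X_{e,j}\in\{\mathsf A,\mathsf B\}$. The lanes that share an order form a group for that epoch. Epoch 0 only fills the system, and has $X_{0,j}=\mathsf A$ for all $j$. All counts below refer to epochs $1,\dots,T$.

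Within an epoch, order $\mathsf A$ changes type at the offsets $s_1+\sum_{c=3}^ks_c$, and order $\mathsf B$ at the offsets $s_2+\sum_{c=3}^ks_c$, for $k=2,\dots,C$. By Assumption 2 these are $2C-2$ distinct points of $(0,\sigma)$.

For small $\epsilon$, the $CM$ steps of an epoch therefore split into $2C-1$ successive *rounds*. In the first round, all lanes step in the order $1,\dots,M$. In each later round, the lanes of one group step in index order and the other group does not change. Let $R=(2C-1)T$ be the total number of rounds.

#### 5) Offline schedulers: choosing the orders

We encode the history of a frequency. A *code* is a tuple $p=(y;z_1,\dots,z_R)$, where $y\in\{\text{idle},1,\dots,M\}$ and the $z_i$ are nonnegative integers. Put $z(p)=\sum_iz_i$.

Given the orders, a code determines a *holder* after each round, starting from $y$. Suppose lanes $j_1<\dots<j_m$ step in round $i$.

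- If the holder is a lane outside this list, it is unchanged.
- Otherwise define $a$ by letting the holder be $j_a$, or put $a=1$ if the holder is idle. The new holder is $j_{a+z_i}$ if $a+z_i\le m$, and idle otherwise.

In any placement, give a frequency $x$ the code $p(x)$ in which $y$ is its holder just before epoch 1, and $z_i$ is the number of steps of round $i$ after which $x$ is idle. The rule above recovers the true holders of $x$, because a frequency taken during a round is kept until the end of that round.

For codes $p,p'$, let $N(p,p')$ count the epochs in which their holders after the first round are two distinct lanes. Let $Z(p,p')$ count those of these epochs in which the two lanes use different orders.

**Lemma 2.** *With $\theta=\ln(100C)$, the orders can be chosen so that all codes $p,p'$ satisfy*

$$N(p,p')\ln\tfrac32-Z(p,p')\ln3\ \le\ \theta\big(z(p)+z(p')\big)+0.06\,T. \tag{6}$$

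*Proof.* Choose the $X_{e,j}$, $e\ge1$, by independent fair coins, and fix $p,p'$. The list of lanes in a first round is always $1,\dots,M$. So the holders after the first round of epoch $e$ depend only on the orders of earlier epochs.

Given those orders, if the holders are distinct lanes, epoch $e$ multiplies $(3/2)^N3^{-Z}$ by $3/2$ or $1/2$ with equal probability. Otherwise it multiplies it by 1. Hence $E[(3/2)^N3^{-Z}]=1$, and

$$E\sum_{p,p'}e^{-\theta(z(p)+z(p'))}\,(3/2)^{N}3^{-Z}=(M+1)^2(1-e^{-\theta})^{-2R}.$$

Fix orders for which the sum is at most its mean. Every term is then at most the right side, whose logarithm is at most

$$2\ln(M+1)+\frac{4CT}{100C-1}\le0.06\,T.\qquad∎$$

#### 6) Offline schedulers: the contradiction

Use the trace given by Lemma 2. Its bandwidths sum to at most $(T+1)CW\le2TCW$. So it suffices to refute the existence of a placement that discards total bandwidth at most $Tu$. Suppose one exists. From now on, expectations are over $(x,x')$ only.

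A batch is current after at most $CM$ steps. Summing (P1) over all $CMT$ steps gives

$$E\,z(p(x))\le\frac{2CMTu}{W'}\le\frac{2CTu}{b}\le\frac{0.02\,T}{C}. \tag{7}$$

Let $\mathcal F_e$ be the set of frequencies that are idle at the end of some round of epoch $e$. A batch is current at the ends of fewer than $2C$ rounds, so (P1) also gives

$$\sum_{e=1}^T|\mathcal F_e|\le4CTu. \tag{8}$$

By (P2) and (8),

$$E\,N(p(x),p(x'))\ge T\,(1-0.041-8Cu/W')\ge0.95\,T. \tag{9}$$

Let $\mathcal A_e$ and $\mathcal B_e$ be the frequencies outside $\mathcal F_e$ that are held after the first round of epoch $e$ by groups $\mathsf A$ and $\mathsf B$, respectively. In every later round of the epoch, one group keeps exactly the same frequencies. A frequency outside $\mathcal F_e$ therefore belongs to the same group at the ends of all rounds of the epoch.

For each $c$, all batches of group $\mathsf A$ have type $c$ at the end of some round. Their intervals then cover $\mathcal A_e$ and avoid $\mathcal B_e$. So Lemma 1 applies to $\mathcal A_e,\mathcal B_e,\mathcal F_e$. In every epoch counted by $Z$, the points $x,x'$ are separated. With (8), this gives

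$$E\,Z(p(x),p(x'))\le0.09\,T. \tag{10}$$

Now take expectations in (6) with $p=p(x)$ and $p'=p(x')$. By (9) and (10), the left side exceeds $0.28T$. Since $\theta\le3C$ for $C\ge2$, (7) shows that the right side is at most $0.18T$. This contradiction proves part 2. ∎

### D. Proof of Corollary 2

Take the trace of Theorem 2, part 2. Whether a trace is $W$-feasible, and whether it has a placement, depend only on the types of its requests and on which pairs overlap in time.

Requests with arrival times $t,t'$ and durations $s,s'$ overlap exactly when $-s'<t'-t<s$. Multiply all arrival times by $1+\eta$ for a small $\eta>0$. This preserves the set of overlapping pairs and removes all cases of equality. That set is then unchanged by any sufficiently small further perturbation.

Divide time into long windows of equal length. In each window, independently and with the same positive probability, the arrivals consist of a silence of length $\max_cs_c$ followed by such a perturbed copy. Rule (1) admits the whole copy, and the copy has no placement. Almost surely this happens in some window. ∎

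### E. Proof of Theorem 3

By Proposition 1, $\bar\Phi$ is unbounded. Since $W(\bar{\mathbf h})=\Theta(\lambda)$, the claim about $\Gamma(\bar{\mathbf h})$ follows from (3). Put $v=\sum_cw_c\bar h_c$ and $v_0=\min_cw_c\bar h_c$.

*Upper bound.* For $\ell\ge\max_c\bar h_c$, set $h_c=\ell/\lfloor\ell/\bar h_c\rfloor$. Then $1\le h_c/\bar h_c\le1+2\bar g(\ell)/\ell$, and every $h_c$ divides $\ell$. By (4) and Theorem 1,

$$\Gamma(\mathbf h)\le\beta\sqrt{\lambda v}\,\frac{\bar g(\ell)}{\ell}+2C\ell.$$

The infimum over $\ell$ is $O(\bar\Phi(\sqrt\lambda))$.

*Lower bound.* It suffices to consider designs with $\Gamma:=\Gamma(\mathbf h)\le\bar\Phi(\sqrt\lambda)=o(\lambda^{1/4})$. Let $\eta=\max_c(h_c/\bar h_c-1)$. By (4),

$$\beta\sqrt\lambda\,\big(\sqrt{v+v_0\eta}-\sqrt v\big)\le\Gamma.$$

Hence $\eta=O(\Gamma/\sqrt\lambda)=o(1)$, uniformly over these designs. For large $\lambda$ their durations are therefore not all equal, and their bandwidths are uniformly bounded.

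Let $g$ and $\Phi$ refer to $\mathbf h$. For every $\ell>0$ and every $c$,

$$\ell\bmod\bar h_c\le\ell-\bar h_c\lfloor\ell/h_c\rfloor\le(\ell\bmod h_c)+\eta\ell.$$

Thus $\bar g(\ell)\le g(\ell)+\eta\ell$. For large $\lambda$ we have $W(\mathbf h)\ge\sqrt\lambda$, and so

$$\bar\Phi(\sqrt\lambda)\le\Phi\big(W(\mathbf h)\big)+\eta\sqrt\lambda\le(1000C)^2(\Gamma+6h_{\max})+O(\Gamma).$$

The last step uses (3) and $\Delta^{\mathbf h}_{\rm on}(W(\mathbf h))\le\Gamma$. The left side tends to infinity, so $\Gamma=\Omega(\bar\Phi(\sqrt\lambda))$. The exponents follow from Proposition 1. ∎
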